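# Limits of dilution in noiseless perceptron learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a spherical perceptron trained on $M=\alpha N$ Gaussian patterns, labelled without noise by a teacher with a fraction $\rho$ of nonzero couplings, in the limit $N\to\infty$. When these couplings are Gaussian, we prove that no data-independent penalty added to the number of training errors, at any field or temperature, makes a Gibbs student generalize better than an unpenalized one who is told the teacher's support. The bound holds at every $\alpha$ and does not assume replica symmetry. For large $\alpha$ it behaves as $0.625\,\rho/\alpha$, against $0.442\,\rho/\alpha$ for the Bayes bound with known support. As $\alpha\to\infty$, $L_p$ dilution with $0<p<1$ attains it at a finite field, whereas at infinite field its mean error is asymptotic to $\rho/\alpha$. For a sparse $\pm1$ teacher and $0<p\le1$, the asymptotic error is again $0.625\,\rho/\alpha$ at a suitable finite field, and at least $\rho/\alpha$ at infinite field.

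## Introduction

A rule that depends on few variables is usually learned by penalizing dense solutions. For the perceptron, Lage-Castellanos, Pagnani and Weigt [1] computed the replica symmetric learning curves of the $L_1$ and $L_0$ penalties at infinite dilution field. Lage-Castellanos, Quintero Angulo and Pagnani [2] then found that this solution is unstable above a critical field $h_c$ (see also [3]). They close by comparing the generalization errors at $h=0$, $h=h_c$ and $h=\infty$, the last being the lowest. Here we ask how much lower the error can be made if the field and the penalty are chosen freely, with or without replica symmetry.

The patterns $x^1,\dots,x^M$ are independent standard Gaussian vectors of $\mathbb R^N$, with $M/N\to\alpha$. The teacher $J^0$ is supported on a set $S$ of $n$ coordinates, with $n/N\to\rho\in(0,1]$. Its nonzero entries are independent. They are standard normal for the *Gaussian teacher*, and uniform signs for the *binary teacher* used in [1]. We write
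$$\theta=J^0/|J^0|,\qquad \xi^\mu=\operatorname{Sign}(\theta\cdot x^\mu)\,x^\mu,\qquad a=\alpha/\rho .$$
A student is a unit vector $J$. Its energy is $E(J)=\#\{\mu:\xi^\mu\cdot J<0\}$, and $\mathcal C$ is the set of zero energy students. If $d(J,J')$ denotes the angle between two vectors divided by $\pi$, the generalization error is $\epsilon(J)=d(J,\theta)$.

The student is drawn from the Gibbs measure
$$\frac1Z\,e^{-\beta E(J)}\,\nu(dJ),\qquad \beta\in[0,\infty]. \tag{1}$$
In [1,2] the prior $\nu$ has density proportional to $e^{-hV_p(J)}$ on the sphere, where
$$V_p(J)=\sum_i|\sqrt N J_i|^p$$
and $V_0$ counts the nonzero entries. We allow $\nu$ to be any probability measure.

For a dense Gaussian teacher, the unpenalized zero temperature student has error about $0.625/\alpha$ [4]. The Bayes error is about $0.442/\alpha$ [5,6], and it can be reached with a loss that depends on the size of the margins [7]. Haussler, Kearns and Schapire [8] gave upper bounds for Gibbs learning with an incorrect prior. Chen and El Alaoui [9] showed, in related models at small $\alpha$, that zero energy students better than the typical one are exponentially rare. Rarity does not answer our question, because a penalty can reweight students by arbitrarily large factors. To our knowledge, the Bayes error was the best available lower bound valid for all priors.

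Section I collects the facts we need about the unpenalized problem. Section II proves the lower bound for the Gaussian teacher. Section III treats $L_p$ dilution at large $\alpha$, first at finite and then at infinite field, and Section IV compares the results with [2]. Two auxiliary lemmas are proved in the appendices.

Throughout, $z,z'$ are independent standard normals with density $\varphi$ and distribution function $\Phi$. The abbreviation "w.h.p." means with probability tending to one as $N\to\infty$ at fixed $\alpha$.

## I. Learning with known support

In this section the teacher is Gaussian. With $\Lambda=\varphi/\Phi$, define
$$T(t,\sigma)=\mathbb E[\,t+\sigma z\mid t+\sigma z>0\,]=t+\sigma\Lambda(t/\sigma),\qquad \Psi(x,\sigma)=\sqrt{2/\pi}\;\mathbb E\,T(xz,\sigma),$$
and put $T(t,0)=t_+$. With $s=t/\sigma$ we have
$$\partial_tT=\operatorname{Var}(z\mid z>-s)\in(0,1),\qquad \partial_\sigma T=\Lambda(s)\,\mathbb E[(s+z)^2\mid z>-s],$$
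and the second derivative displayed is positive and bounded. Hence $T$ and $\Psi$ are Lipschitz and strictly increasing in $\sigma$. Both are homogeneous of degree one.

Let $q=q(a)\in(0,1)$ solve
$$q=a\,\Psi\big(\sqrt{q(1-q)},\sqrt{1-q}\big). \tag{2}$$
Equivalently, $\sqrt{q/(1-q)}=a\Psi(1,q^{-1/2})$. So the solution is unique and smooth in $a$, and $\sqrt{1-q}\sim1/(a\Psi(1,1))$ for large $a$. The Gibbs and Bayes learning curves are
$$\epsilon_G(a)=\frac{\arccos q}{\pi}\sim\frac{c_G}{a},\qquad \epsilon_B(a)=\frac{\arccos\sqrt q}{\pi}\sim\frac{c_G}{\sqrt2\,a},\qquad c_G=\frac{\sqrt2}{\pi\Psi(1,1)}\approx0.625 .$$

Let $P$ be the uniform measure on the unit sphere of $\mathbb R^S$. Given the data, $\theta$ has law $P_{\mathcal C}=P(\cdot\mid\mathcal C)$. We call its mean $m$. We use the theorem of Barbier et al. [6, Theorem 2], specialized to this model as in [7]: an independent sample $\theta'$ from $P_{\mathcal C}$ satisfies $|\theta\cdot\theta'|\to q$ in probability.

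The posterior of $J^0$ is a standard Gaussian restricted to a convex set, so its covariance is at most the identity [10]. The length $|J^0|$ is independent of $\theta$ and the data, and $(\mathbb E|J^0|)^2\ge n-1$. Therefore
$$\operatorname{Var}(v\cdot\theta\mid\text{data})\le|v|^2/(n-1)\quad\text{for all }v. \tag{3}$$
Let $J$ be any bounded vector computed from the data, and let $m'$ be the posterior mean given a fixed subset of $(a'+o(1))n$ patterns. From (3) and the theorem just quoted we get, in probability,
$$J\cdot(\theta-m)\to0,\qquad |m|^2\to q,\qquad m\cdot\theta\to q,\qquad m\cdot m'\to q(a'). \tag{4}$$

Split the patterns into $K$ nearly equal blocks $B_1,\dots,B_K$, and let $m_\ell$ be the posterior mean without block $\ell$. We write $o_K(1)$ for a quantity that tends to zero in probability when $N\to\infty$ and then $K\to\infty$.

Let $\Pi_\ell$ be the projection onto the span of $\theta$ and $m_\ell$. Up to $o_K(1)$, relations (4) say that $m_\ell=m$, and that $m_\ell$ and $\theta-m_\ell$ are orthogonal with squared lengths $q$ and $1-q$. So a unit vector $J$ computed from the data, with $r=J\cdot\theta$, satisfies
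$$\Pi_\ell J=\frac rq\,m_\ell+o_K(1),\qquad |J-\Pi_\ell J|=\sigma_r+o_K(1),\qquad \sigma_r=\sqrt{(1-r^2/q)_+}\,, \tag{5}$$
uniformly in $\ell$.

For $\mu\in B_\ell$ define the cavity field and the force
$$\omega_\mu=\xi^\mu\cdot m_\ell,\qquad f_\mu=F(\omega_\mu)>0,\qquad F(\omega)=\frac{\Lambda(\omega/\sqrt{1-q})}{\sqrt{1-q}} .$$
Given $\theta$ and $m_\ell$, the fields of a block are independent. Their limiting law is that of $\omega=q|z'|+\sqrt{q(1-q)}\,z$, which has density $2\Phi(\omega/\sqrt{1-q})$ with respect to $N(0,q)$. Multiplication by $F$ cancels the factor $\Phi$, so for any $\psi$ of polynomial growth
$$\mathbb E\,F(\omega)\psi(\omega)=\sqrt{2/\pi}\;\mathbb E\,\psi\big(\sqrt{q(1-q)}\,z\big). \tag{6}$$
In particular, (2) gives $a\,\mathbb EF(\omega)^2=q/(1-q)$.

We also need a block form of the TAP equation of Opper and Winther [11]. It is proved in Appendix A.

**Lemma 1.** *The vector $\hat m=\frac1n\sum_\mu f_\mu\,\xi^\mu_S$ satisfies $\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb E|\hat m-m|^2=0$.*

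## II. A lower bound for every penalty

The prior $\nu$ may depend on $N$, $\alpha$ and even $S$. It may not depend on the data or on the values of the teacher's couplings. If $\beta=\infty$ and $\nu(\mathcal C)=0$, no student is returned and we count the error as $1$.

**Theorem 1.** *For the Gaussian teacher and all $\alpha>0$, $\rho\in(0,1]$ and $\eta>0$,*
$$\lim_{N\to\infty}\ \sup_{\nu,\,\beta}\ \Pr\big(\epsilon(J)<\epsilon_G(\alpha/\rho)-\eta\big)=0,$$
*where $J$ is drawn from (1).*

The bound is attained at every $\alpha$ by $\nu=P$ and $\beta=\infty$. In particular, no penalty helps with a dense teacher. Some assumption on the teacher is necessary, since a binary teacher is learned exactly at finite $\alpha$ with a binary prior [12].

The proof rests on a property of any student selected by a fixed order of preference: its margins cannot be appreciably larger than Gaussian margins conditioned to be positive.

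**Lemma 2.** *Let $G$ be a $k\times N$ standard Gaussian matrix. For $i=1,2,\dots$ fix $t(i)\in\mathbb R^k$, $w_i\in\mathbb R^N$ with $|w_i|\le1$, and $b_i\in\mathbb Z\cup\{\infty\}$. Say that $i$ is accepted if $u(i)=t(i)+Gw_i$ has at most $b_i$ negative entries, and let $I$ be the first accepted index. For every unit vector $f$ with positive entries and every $x>0$:*

*(a)* $\ \Pr\Big(I<\infty,\ f\cdot u(I)>\sum_\mu f_\mu T(t_\mu(I),|w_I|)+x\Big)\le(N+1)\,e^{-x^2/2}$;

*(b)* $\ \Pr\big(I<\infty,\ f\cdot Gw_I<-x\big)\le e^{-x^2/2}$.

*Proof.* (a) Let $U_i$ be the event that the inequality in (a) holds for the index $i$. Let $R_i$ be the event that no accepted $j<i$ has $w_j\cdot w_i\ge0$. Call $i$ a *record* if it is accepted and $R_i$ holds. The index $I$ is a record. The vectors $w_i$ of distinct records have pairwise negative scalar products, so there are at most $N+1$ records.

If $w_i=0$, then $U_i$ is empty. Otherwise, condition on the restriction of $G$ to $w_i^\perp$ and on the signs of $u(i)$, which decide whether $i$ is accepted. The entries of $u(i)$ are then independent Gaussians restricted to half-lines, and
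$$u(j)=\text{const}+\frac{w_j\cdot w_i}{|w_i|^2}\,u(i).$$
Thus $R_i$ is a decreasing event in $u(i)$, while $U_i$ is increasing. By Harris's inequality [13], such events are negatively correlated under a product measure.

The conditional probability of $U_i$ is largest when all the signs are positive. In that case $u_\mu(i)$ has mean $T(t_\mu(i),|w_i|)$. Every exponential tilt of its law is again a truncated Gaussian, of variance at most one. Chernoff's bound therefore limits the conditional probability of $U_i$ to $e^{-x^2/2}$. Summing over $i$,
$$\sum_i\Pr(i\text{ is a record},\,U_i)\le e^{-x^2/2}\sum_i\Pr(i\text{ is a record})\le(N+1)e^{-x^2/2}.$$

(b) Write $G=fg^{\mathsf T}+G'$ with $g=G^{\mathsf T}f$, and condition on $G'$, which is independent of the standard Gaussian vector $g$. Since $f$ is positive, $i$ is accepted exactly when $g\cdot w_i\ge\tau_i$, for some fixed $\tau_i\in[-\infty,\infty]$.

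Let $j$ be the first index with $\tau_j<-x$. If $g\cdot w_I<-x$, then $j$ exists and $j\le I$. Either $j=I$ or $j$ was rejected, and in both cases $g\cdot w_j<-x$. This has probability at most $e^{-x^2/2}$. ∎

The count of records plays the part of Talagrand's positivity principle for overlaps [14], but it requires no perturbation of the Hamiltonian.

*Proof of Theorem 1.* Draw $J_i\sim\nu$ and error budgets $b_i\ge0$ with $\Pr(b_i\ge j)=e^{-\beta j}$, all independently. The first $J_i$ with $E(J_i)\le b_i$ has law (1). It is therefore enough to treat an arbitrary deterministic list $(J_i,b_i)$ for each $N$.

We work on the event that some $J$ is selected, and put $r=J\cdot\theta$. We bound from both sides the quantity
$$W=\frac1n\sum_\mu f_\mu\,\xi^\mu\cdot J .$$

*Lower bound.* Condition on $\theta$ and on the coordinates of the patterns in $S$. This fixes $f$, and the other coordinates form a standard Gaussian matrix. Apply Lemma 2(b) to $f/|f|$ with $x=N^{1/4}$. Since $|f|=O(\sqrt N)$ w.h.p., the coordinates outside $S$ contribute at least $-o(1)$ to $W$. By Lemma 1 and (4),
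$$W\ge\hat m\cdot J-o(1)=r+o_K(1).$$

*Upper bound.* Fix a block $\ell$. Condition on $\theta$, on the other blocks, and on $\Pi_\ell\xi^\mu$ for $\mu\in B_\ell$. This fixes the forces of the block, and the remaining components of its patterns are standard Gaussian. Apply Lemma 2(a) with
$$t_\mu(i)=\xi^\mu\cdot\Pi_\ell J_i,\qquad w_i=J_i-\Pi_\ell J_i,\qquad x=N^{1/4},$$
and with $b_i$ reduced by the number of errors of $J_i$ outside the block. Adding the $K$ resulting bounds gives, w.h.p.,
$$W\le\frac1n\sum_\ell\sum_{\mu\in B_\ell}f_\mu\,T\big(\xi^\mu\cdot\Pi_\ell J,\ |J-\Pi_\ell J|\big)+o(1).$$
By (5) and the Lipschitz property of $T$, each summand differs from $F(\omega_\mu)T(r\omega_\mu/q,\sigma_r)$ by at most $o_K(1)f_\mu(1+|\Pi_\ell\xi^\mu|)$. These errors contribute $o_K(1)$ in total. The law of large numbers holds uniformly in $r\in[-1,1]$, by continuity. Together with (6) it gives
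$$W\le a\,\Psi\big(r\sqrt{(1-q)/q},\ \sigma_r\big)+o_K(1).$$

For $r>0$, the two bounds and homogeneity yield
$$r\le r\cdot a\,\Psi\Big(\sqrt{(1-q)/q},\ \sqrt{(r^{-2}-q^{-1})_+}\Big)+o_K(1).$$
By (2), the factor multiplying $r$ on the right equals one at $r=q$. It is nonincreasing in $r$, and strictly below one for $r>q$. Letting $K\to\infty$, we find $\Pr(r>q+\zeta)\to0$ for every $\zeta>0$. ∎

## III. Two regimes: finite and infinite field

We now take $\rho<1$ and let $\alpha\to\infty$ after $N\to\infty$. In this section the constants $c,C$ do not depend on $\alpha$, and $o_\alpha(1)$ is a deterministic quantity that vanishes as $\alpha\to\infty$. For $0\le p\le1$ put
$$\kappa_*=\min\{1,\tfrac23(1+p)\}\quad\text{(Gaussian teacher)},\qquad \kappa_*=2\quad\text{(binary teacher)}.$$
The following estimates are proved in Appendix B.

**Lemma 3.** *For either teacher and large $\alpha$, each of the following holds w.h.p.*

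*(i) Every $J\in\mathcal C$ satisfies $|J-\theta|\le C/\alpha$.*

*(ii) For a given unit vector $e\in\mathbb R^{S^c}$, there is $y\in\mathbb R^S$ with $|y|\le2$ and $E(y+ce/\alpha)=0$.*

*(iii) If $p<\kappa<\kappa_*$, then $|V_p(v)-V_p(\theta)|\le CN|v-\theta|^\kappa$ for all unit $v\in\mathbb R^S$. For the Gaussian teacher this holds for all $v\in\mathbb R^S$.*

### A. Finite field $h=\alpha^\kappa$

The version space has size $1/\alpha$. A field $h\gg\alpha^p$ makes the irrelevant couplings much smaller than this, while a field well below $\alpha^{\kappa_*}$ hardly affects the relevant ones. In between, the student performs as if it knew the support.

**Theorem 2.** *Let $0<p<1$ for the Gaussian teacher, or $0<p\le1$ for the binary teacher. Draw $J$ from (1) with $\beta=\infty$ and the $L_p$ penalty at field $h=\alpha^\kappa$, where $p<\kappa<\kappa_*$. For every $\eta>0$ and all large $\alpha$, w.h.p.*
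$$|\alpha\,\epsilon(J)-c_G\,\rho|\le\eta .$$

*Proof. Step 1: a simpler prior.* Write $J=(v+w)/\sqrt{1+|w|^2}$, with $v$ a unit vector of $\mathbb R^S$ and $w\in\mathbb R^{S^c}$. In these coordinates the uniform measure on the sphere is proportional to $(1+|w|^2)^{-N/2}P(dv)\,dw$. Let $Q$ be the law of $J$ when $v\sim P$ and, independently, $w$ has density proportional to $e^{-hV_p(w)}$.

On $\mathcal C$, Lemma 3(i) gives $|w|,|v-\theta|\le C/\alpha$. Choose $\kappa'\in(\kappa,\kappa_*)$. Since $V_p\le N$ on the unit ball, Lemma 3(iii) gives
$$V_p(J)=V_p(w)+V_p(\theta)+O(N\alpha^{-\kappa'})\quad\text{on }\mathcal C .$$
So w.h.p. the Gibbs measure has density at most $e^{o_\alpha(1)N}$ with respect to $Q_{\mathcal C}=Q(\cdot\mid\mathcal C)$.

It therefore suffices to find, for each small $\eta$, a constant $c'>0$ independent of $\alpha$ such that for large $\alpha$, w.h.p.,
$$Q_{\mathcal C}\big(|\epsilon(J)/\epsilon_G-1|\ge2\eta\big)\le e^{-c'N}. \tag{7}$$
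Here and below $\epsilon_G$ and $\epsilon_B$ are evaluated at $a$. The measure $Q$ is invariant under rotations of $\mathbb R^S$, so the probability of (7) given $\theta$ does not depend on $\theta$. We may thus assume that the teacher is Gaussian.

*Step 2: comparison of volumes.* We show that w.h.p.
$$Q(\mathcal C)\ge e^{-o_\alpha(1)N}P(\mathcal C). \tag{8}$$
By the law of large numbers, $|w|\le Ch^{-1/p}$ w.h.p. under $Q$. By Fubini's theorem, w.h.p. at least half of the $w$'s satisfy this bound and have a direction $e$ for which Lemma 3(ii) holds. For such a $w$ we have $E(\lambda y+w)=0$, where $\lambda=\alpha|w|/c\le o_\alpha(1)$.

Hence $v+w$ has zero energy whenever $(v-\lambda y)/|v-\lambda y|\in\mathcal C$. This map sends the unit sphere of $\mathbb R^S$ onto itself and is $(1-2\lambda)^{-1}$-Lipschitz. So these $v$ have $P$-measure at least $(1-2\lambda)^nP(\mathcal C)$, which proves (8).

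*Step 3: a thin shell.* Let
$$\Sigma_\eta=\{J:|d(J,m)/\epsilon_B-1|\le\eta\}.$$
We claim that for large $\alpha$, w.h.p., both $Q_{\mathcal C}$ and $P_{\mathcal C}$ give its complement mass at most $e^{-c_\eta N}$, with $c_\eta>0$ independent of $\alpha$. We use a testing argument of the kind introduced by Schwartz [15].

Set aside $k=\lfloor\zeta M\rfloor$ patterns, with $\zeta$ small. Let $m'$ be the posterior mean given the others, taken to be any fixed unit vector where it is undefined. Let $\hat\epsilon$ be its error rate on the $k$ patterns. By (4), $\hat\epsilon\to\epsilon'=\epsilon_B((1-\zeta)a)$. So the event $\mathcal G=\{|\hat\epsilon/\epsilon'-1|\le\zeta\}$ holds w.h.p. Put
$$\mathcal B=\{J:|d(J,m')/\epsilon'-1|>2\zeta\}.$$

The signed patterns have density $2^MP(\mathcal C)$ with respect to the Gaussian measure. If instead the labels came from a teacher $J\sim Q$, this density would be $2^MQ(\mathcal C)$ and the posterior would be $Q_{\mathcal C}$. In that second model, given $J$ and $m'$, the count $k\hat\epsilon$ is binomial with parameters $k$ and $d(J,m')$. Chernoff's bound gives
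$$\mathbb E\Big[1_{\mathcal G}\,\frac{Q(\mathcal C)}{P(\mathcal C)}\,Q_{\mathcal C}(\mathcal B)\Big]\le{\Pr}_{J\sim Q}\big(\mathcal G,\ J\in\mathcal B\big)\le e^{-c\zeta^2k\epsilon'}\le e^{-c\zeta^3N}.$$
By (8) and Markov's inequality, $Q_{\mathcal C}(\mathcal B)\le e^{-c\zeta^3N/2}$ w.h.p. for large $\alpha$. The same argument applies with $P$ in place of $Q$.

For large $\alpha$, (4) and the asymptotics of $q$ give $d(m,m')\le C\sqrt\zeta\,\epsilon_B$ w.h.p., and $|\epsilon'/\epsilon_B-1|\le C\zeta$. Taking $\zeta$ to be a small multiple of $\eta^2$ proves the claim.

*Step 4: distance to the teacher.* We use the midpoint argument for concentration in uniformly convex spaces [16]. Fix $J\in\Sigma_\eta$ and put $\eta'=\eta^2/10$.

By (3), $J\cdot v=J\cdot m+O(n^{-1/2})$ for a set of $v$ of $P_{\mathcal C}$-mass at least $3/4$. Since $|m|\to\cos\pi\epsilon_B$, these $v$ satisfy
$$d(J,v)^2=(1+o_\alpha(1))\big(\epsilon_B^2+d(J,m)^2\big).$$
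Recall that $\epsilon_G^2\sim2\epsilon_B^2$. Within $\mathcal C\cap\mathbb R^S\cap\Sigma_{\eta'}$, let $A$ be the set where $|d(J,v)/\epsilon_G-1|\le\eta$, and let $A'$ be the set where this quantity is at least $2\eta$. Then $P_{\mathcal C}(A)\ge1/2$.

Points of $A$ and $A'$ are at distance at least $\eta\epsilon_G$. Their spherical midpoint $\bar v$ lies in $\mathcal C$ and satisfies
$$\cos\pi d(\bar v,m)\ge\frac{\cos\big((1+\eta')\pi\epsilon_B\big)}{\cos(\eta\pi\epsilon_G/2)}.$$
Expanding the cosines gives
$$d(\bar v,m)^2/\epsilon_B^2\le(1+\eta')^2-\eta^2/2+o_\alpha(1)<(1-\eta')^2,$$
so $\bar v\notin\Sigma_{\eta'}$.

By the Brunn–Minkowski inequality on the sphere [17], the midpoints have $P$-measure at least $\sqrt{P(A)P(A')}$. Step 3 now gives $P_{\mathcal C}(A')\le2e^{-2c_{\eta'}N}$.

Together with Step 3, this shows that the pairs $(J,v)$ with $|d(J,v)/\epsilon_G-1|\ge2\eta$ have exponentially small $Q_{\mathcal C}\otimes P_{\mathcal C}$-mass, at a rate independent of $\alpha$. Since $\theta\sim P_{\mathcal C}$ given the data, Markov's inequality yields (7). ∎

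### B. Infinite field

At $h=\infty$ the student is the minimizer $J^*$ of $V_p$ on $\mathcal C$. For $p=0$ we break ties by minimizing $\sum_{J_i\ne0}\log|J_i|$, which is the next term in the expansion of $V_p$ as $p\to0$. Any remaining ties are broken lexicographically.

**Theorem 3.** *For either teacher and $0\le p\le1$,*
$$\liminf_{\alpha\to\infty}\,\liminf_{N\to\infty}\ \alpha\,\mathbb E\,\epsilon(J^*)\ge\rho .$$
*For the Gaussian teacher and $0\le p<1$, also*
$$\limsup_{\alpha\to\infty}\,\limsup_{N\to\infty}\ \alpha\,\mathbb E\,\epsilon(J^*)\le\rho .$$

*Proof.* Let $J^\mu$ be the minimizer when pattern $\mu$ is removed. Since $M$ is any sequence with $M/N\to\alpha$, it suffices to prove the bounds for $J^\mu$. If $\xi^\mu\cdot J^\mu\ge0$, then $J^\mu=J^*$.

*Lower bound.* We count active constraints, as is done for convex random programs in [18]. Suppose that a minimizer $J$ has $l$ nonzero entries and at most $l-2$ zero margins. Then there is a unit vector $e$, supported within the support of $J$, that is orthogonal to $J$ and to the patterns of zero margin.

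For small $t$, both $J\pm te$ have zero energy. By concavity, one of them has a penalty no larger than that of $J$ (for $p=0$, use the sum of logarithms). Dividing it by $\sqrt{1+t^2}$ lowers the penalty strictly, a contradiction. So a minimizer has at least $l-1$ zero margins.

Almost surely all square minors of the pattern matrix are nonzero, so $J^*$ has exactly $l-1$ zero margins, with $l=V_0(J^*)$. If one of these patterns $\mu$ is removed, only $l-2$ remain and $J^*$ is no longer a minimizer. Hence $J^\mu$ misclassifies $\mu$. By exchangeability,
$$\mathbb E\,\epsilon(J^\mu)\ge\frac{\mathbb EV_0(J^*)-1}{M}. \tag{9}$$
The number of $i\in S$ with $J_i^*=0$ is at most
$$\#\{i\in S:N\theta_i^2\le1/\alpha\}+\alpha N|J^*-\theta|^2 .$$
By Lemma 3(i) this is at most $o_\alpha(1)N$ w.h.p. The lower bound now follows from (9).

*Upper bound.* We use the forces of Section I. The vector $g=\sum_\mu f_\mu\xi^\mu_{S^c}/|f|$ is standard Gaussian in $\mathbb R^{S^c}$. Since $\xi^\mu\cdot J^*\ge(\xi^\mu\cdot J^\mu)_+$,
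$$\frac1n\sum_\mu\mathbb E\,f_\mu(\xi^\mu\cdot J^\mu)_+\le\mathbb E|\hat m|+\frac1n\,\mathbb E\big[|f|\,|g\cdot J^*|\big]. \tag{10}$$

Given $\theta$, a pattern $\mu\in B_\ell$ is independent of $m_\ell$ and $J^\mu$. Put $r=J^\mu\cdot\theta$. By (5) and (6), the expectation of the $\mu$-th term over this pattern is, up to a bounded $o_K(1)$,
$$\sqrt{2/\pi}\;\mathbb E\big(r\sqrt{(1-q)/q}\,z+\sigma_rz'\big)_+\ \ge\ \frac{\sqrt{1-r^2}}\pi=\frac{\sin\pi\epsilon(J^\mu)}\pi .$$

By Lemma 1, the first term on the right of (10) is at most $1+o_K(1)$. For the second, put $x_i=\alpha\sqrt NJ_i^*$ for $i\notin S$, and fix $\kappa\in(p,\kappa_*)$. The inequality $V_p(J^*)\le V_p(\theta)$ and Lemma 3(i),(iii) give, w.h.p.,
$$\frac1N\sum x_i^2\le C,\qquad \frac1N\sum|x_i|^p\le C\alpha^{p-\kappa}.$$
Interpolation gives $\frac1N\sum|x_i|^{4/3}\le o_\alpha(1)$. By Hölder's inequality, w.h.p.
$$\alpha N^{-1/2}|g\cdot J^*|=\frac1N\Big|\sum g_ix_i\Big|\le o_\alpha(1).$$
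The same bound holds in $L^2$ as $N\to\infty$, because $|g\cdot J^*|\le|g|$. Also $\mathbb E|f|^2/n=q/(1-q)+o_K(1)\le C\alpha^2$. By the Cauchy–Schwarz inequality, the second term is at most $o_\alpha(1)$.

Letting $N\to\infty$ and then $K\to\infty$ in (10), we obtain
$$\frac a\pi\,\limsup_N\mathbb E\sin\pi\epsilon(J^\mu)\le1+o_\alpha(1).$$
Since $\epsilon(J^\mu)\le C/\alpha$ w.h.p., the upper bound follows. ∎

## IV. Conclusions

For Gaussian patterns and a noiseless Gaussian teacher, a penalty in (1) can at best be worth multiplying the number of patterns by $1/\rho$. This holds whether or not replica symmetry is broken. To go below $\epsilon_G(\alpha/\rho)$ one must leave the family (1), for instance by averaging students or by using the size of the margins.

At large $\alpha$ the infinite field studied in [1,2] is not the best choice. For the teachers and exponents of Theorem 2, which include $L_1$ dilution with the binary teacher, its error is asymptotically at least $1/c_G\approx1.6$ times the error at a suitable finite field. Inequality (9) shows the cause: the most diluted student rests on one constraint for each of its free couplings.

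These comparisons are asymptotic, and they do not contradict the curves drawn in [2] at moderate $\alpha$. We have not located $h_c$ relative to the window $\alpha^p\ll h\ll\alpha^{\kappa_*}$. Theorem 3 concerns the exact minimizer, with $h\to\infty$ taken before $N\to\infty$. Noisy labels remain open, as does the best penalty at finite $\alpha$ when the support is unknown.

## Appendix A: Details of the cavity calculation

We prove Lemma 1. Constants here may depend on $a$. Put $\chi=\mathbb EF(\omega)^2$, so that $a\chi=q/(1-q)$.

Given $\theta$, for $w\in\mathbb R^S$ with $|w|\le1$, Gaussian integration by parts on the half-space $\xi\cdot\theta>0$ gives
$$\mathbb E_\xi\,F(\xi\cdot w)\,\xi_S=A\,w+D\,\theta, \tag{11}$$
where
$$A=\mathbb E_\xi F'(\xi\cdot w),\qquad D=\sqrt{2/\pi}\;\mathbb E\,F\big(z\sqrt{|w|^2-(w\cdot\theta)^2}\big).$$
These are bounded continuous functions of $(|w|^2,w\cdot\theta)$. At the point $(q,q)$, relation (6) and the identity $F'=-F^2-\omega F/(1-q)$ give $D=\chi$ and $A=-\chi$.

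Put $\delta=a/K$, so that each block has $k\sim\delta n$ patterns. Below we first let $N\to\infty$, and error terms refer to $\delta\to0$. Write
$$\hat m=\sum_\ell v_\ell,\qquad v_\ell=\frac1n\sum_{\mu\in B_\ell}F(\xi^\mu\cdot m_\ell)\,\xi_S^\mu .$$
By (11), (4) and the conditional independence of the patterns in a block,
$$\mathbb E\,\hat m\cdot m=\mathbb E\,\hat m\cdot\theta=a\chi(1-q)+o(1)=q+o(1),\qquad \mathbb E|v_\ell|^2=\delta\chi+o(\delta).$$

For $j\ne\ell$, let $m_{\ell j}$ be the posterior mean without both blocks. Let $v_{\ell j}$ be $v_\ell$ with $m_\ell$ replaced by $m_{\ell j}$. Then
$$v_\ell\cdot v_j=v_\ell\cdot v_{j\ell}+v_{\ell j}\cdot v_j-v_{\ell j}\cdot v_{j\ell}+(v_\ell-v_{\ell j})\cdot(v_j-v_{j\ell}).$$

*The first two terms.* The vector $v_{j\ell}$ is a function of the data outside $B_\ell$. Hence $\mathbb E\,m_\ell\cdot v_{j\ell}=\mathbb E\,\theta\cdot v_{j\ell}$, and this is $O(\delta)$ by (11). Now integrate $v_\ell$ over $B_\ell$ using (11). The coefficients $A$ and $D$ converge to constants whose sum is $o(1)$. So $\mathbb E\,v_\ell\cdot v_{j\ell}=o(\delta^2)$, and the second term is treated in the same way.

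*The third term.* Integrating over both blocks gives
$$\mathbb E\,v_{\ell j}\cdot v_{j\ell}=\delta^2\chi^2(1-q)+o(\delta^2).$$

*The last term.* It equals $n^{-2}\Delta_\ell^{\mathsf T}\Xi_\ell\Xi_j^{\mathsf T}\Delta_j$. Here $\Xi_\ell$ has rows $\xi^\mu_S$, and $\Delta_\ell$ has entries $F(\xi^\mu\cdot m_\ell)-F(\xi^\mu\cdot m_{\ell j})$, for $\mu\in B_\ell$. Since $F$ is Lipschitz and $q(a)$ is smooth,
$$\mathbb E|\Delta_\ell|^2\le Ck\,\mathbb E|m_\ell-m_{\ell j}|^2=O(k\delta).$$
Write $\Xi_\ell=s_\ell\theta^{\mathsf T}+G_\ell$, with $G_\ell$ standard Gaussian on $\theta^\perp$. Restricted to the row space of $G_j$, the matrix $G_\ell$ is a $k\times k$ Gaussian matrix. So, outside an exponentially unlikely event,
$$\|\Xi_\ell\Xi_j^{\mathsf T}\|\le|s_\ell||s_j|+C\sqrt k\,\|G_j\|\le C\sqrt{kn}.$$
The last term therefore has expectation $O(\delta^{5/2})$.

Summing over $\ell$ and $j$,
$$\mathbb E|\hat m|^2=a\chi-a^2\chi^2(1-q)+o(1)=q+o(1).$$
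Hence $\mathbb E|\hat m-m|^2=q-2q+q+o(1)=o(1)$. ∎

## Appendix B: Details of the estimates at large $\alpha$

We prove Lemma 3. We use Gordon's inequality [19] in the following form. Let $G,g,g'$ be standard Gaussian, let $x,y$ range over compact sets of unit vectors, and let $\psi$ be continuous. Then
$$\Pr\Big(\min_x\max_y\,[x^{\mathsf T}Gy+\psi(x,y)]\le0\Big)\le2\Pr\Big(\min_x\max_y\,[g\cdot x+g'\cdot y+\psi(x,y)]\le0\Big).$$
Put $s_\mu=\xi^\mu\cdot\theta$. These are independent half-normal variables, and the patterns are standard Gaussian on $\theta^\perp$. For fixed $\sigma>0$ and all $\tau\le1$,
$$c\tau\le\mathbb E(\sigma z-s_\mu/\tau)_+^2\le C\tau. \tag{12}$$
In this appendix $f$ ranges over the nonnegative unit vectors of $\mathbb R^M$.

(i) Suppose some $J\in\mathcal C$ makes an angle larger than $\arctan\tau$ with $\theta$. By convexity, $E(\theta+\tau e)=0$ for some unit $e\perp\theta$. Then
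$$\min_e\max_f\,[-f\cdot(Ge+s/\tau)]\le0 .$$
The comparison value is w.h.p. $|(g'-s/\tau)_+|-|g|$, with $g\in\mathbb R^{N-1}$. By (12) it is positive w.h.p. when $\tau$ is a large multiple of $1/\alpha$.

(ii) Put $b_\mu=s_\mu/\tau+\xi^\mu\cdot e$, and let $G$ be the pattern matrix on $\mathbb R^S\cap\theta^\perp$. If no $v$ satisfies $b+Gv\ge0$, Farkas' lemma gives an $f$ with $G^{\mathsf T}f=0$ and $f\cdot b<0$. Then
$$\min_f\max_{|v|=1}f\cdot(Gv+b)\le0 .$$
The comparison value is at least $|g'|-|(g+b)_-|$, with $g'\in\mathbb R^{n-1}$. By (12) it is positive w.h.p. when $\tau=c/\alpha$ with $c$ small. So such a $v$ exists, and $y=\theta+\tau v$ satisfies $E(y+\tau e)=0$. Part (i) gives $|y|\le2$.

(iii) Put $t_i=\sqrt N\theta_i$ and $x_i=\sqrt N(v_i-\theta_i)$ for $i\in S$. For the Gaussian teacher, use
$$\big||t+x|^p-|t|^p\big|\le\min\{|x|^p,|t|^{p-1}|x|\}\le|t|^{p-\kappa}|x|^\kappa .$$
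Hölder's inequality gives
$$\frac1N|V_p(v)-V_p(\theta)|\le\Big(\frac1N\sum_{i\in S}|t_i|^{-2(\kappa-p)/(2-\kappa)}\Big)^{1-\kappa/2}|v-\theta|^\kappa .$$
The average is bounded w.h.p., because $\kappa<\frac23(1+p)$ makes the exponent larger than $-1$.

For the binary teacher, $|t_i|=t=\sqrt{N/n}$. For every real $u$,
$$\Big||u|^p-t^p-\tfrac p2\,t^{p-2}(u^2-t^2)\Big|\le C(|u|-t)^2 .$$
Sum this over $u=t_i+x_i$. The terms $u^2-t^2$ add up to zero because $|v|=|\theta|$. This leaves $|V_p(v)-V_p(\theta)|\le CN|v-\theta|^2$, which implies the claim. ∎
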